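# LOWER BOUNDS FOR VISCOSITY REGULARIZATIONS OF BINGHAM FLOW IN NON-CIRCULAR PIPES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast regularized models can approach steady Bingham flow in a pipe. The cross section is bounded, simply connected and Lipschitz, and the pressure drop is constant and large enough to move the fluid. We admit every monotone, shear-thinning regularization that keeps the plastic stress bounded by the yield stress and adds at most $\gamma$ to the viscosity. Unless the cross section is a disc, the error for large $\gamma$ is at least $c\gamma^{-1}\sqrt{\log\gamma}$ in $H^1$, and at least $c\gamma^{-\frac23(1+\frac1p)}$ in $W^{1,p}$, $2<p\le\infty$. In a disc the optimal order is $\gamma^{-1}$. We construct non-circular pipes in which the local regularization of De los Reyes and González attains the $H^1$ bound. We also deduce that the differential equation behind their path-following model holds for all large $\gamma$ if and only if the pipe is circular.

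**Mathematics Subject Classification.** 76A05, 35N25, 49J40, 65K10.

*Keywords and phrases.* Bingham fluids, regularization error, path-following methods, overdetermined problems, unique continuation.

## 1. INTRODUCTION

A Bingham fluid deforms only where its stress exceeds a yield value. When it is pushed through a pipe, a rigid plug travels inside a sheared layer. The velocity solves a variational inequality of the second kind, whose basic theory can be found in [7,12,16].

Many numerical methods replace the plug by a very viscous fluid. The laws of Bercovier and Engelman [4] and of Papanastasiou [17] are of this type; see [8] for a comparison. De los Reyes and González [6] obtain the Huber, or bi-viscosity, law from a Tikhonov regularization of the dual problem with parameter $\gamma$. They increase $\gamma$ by path following, using a rational model of the optimal value.

The standard estimate for the regularization error is $O(\gamma^{-1/2})$ in $H^1$. It appears in [12] and in [6], Eq. (2.38), and is still the one used in recent work such as [5], Proposition 3.8. There are reasons to hope for first order. In a circular pipe the Huber law has error $O(\gamma^{-1})$, even in $W^{1,\infty}$. For nondegenerate polyhedral problems in finite dimensions, the smoothing error is also of first order [3].

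We show that the circular pipe is the only one with this property, among simply connected Lipschitz pipes with a nonzero flow driven by a constant pressure drop. In every other such pipe the $H^1$ error is at least of order $\gamma^{-1}\sqrt{\log\gamma}$, and the maximal error in the velocity gradient is at least of order $\gamma^{-2/3}$. These bounds hold uniformly over the laws of Definition 2.2, which include the three just mentioned and may be adapted to the pipe and to $\gamma$. We know of no earlier lower bound that excludes first order in all these pipes, even for one law in this class that achieves it in the disc.

The proof shows that a smaller error would force the rescaled velocity in the plug to solve, approximately, Serrin's overdetermined problem [18]. The plug is an extremal domain of the kind studied by Giusti [11] for capillary surfaces. We use Weinberger's method [21], extended to quasilinear equations in [9], in an integral form whose linear prototype is [15], Theorem 2.1. Our estimates must be uniform in the law, and we assume no regularity of the plug. They yield a circular plug. A unique continuation theorem across the yield surface, where the equation degenerates, then yields a circular pipe.

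Section 2 states the main results. Section 3 studies the plug, and Section 4 proves the lower bounds. Section 5 treats the value functional of [6]. Section 6 constructs pipes in which the $H^1$ bound is attained.

## 2. PROBLEM STATEMENT AND REGULARIZATION

The Bingham velocity $\bar y$ is the minimizer in $H_0^1(\Omega)$ of
$$J(v)=\int_\Omega\Big(\frac\mu2|\nabla v|^2+g|\nabla v|-fv\Big)dx .$$
The following assumption is in force throughout.

**Assumption 2.1.** The domain $\Omega\subset\mathbb R^2$ is bounded, simply connected and Lipschitz. The quantities $\mu,g,f$ are positive constants, and $\bar y\not\equiv0$.

We write $|\cdot|$ for the area of a region and for the length of a curve. The condition $\bar y\not\equiv0$ holds if $f|\Omega|>g|\partial\Omega|$. In particular, it holds for the square pipe of [6], Section 5.1.

### 2.1. Regularization laws and main results

**Definition 2.2.** Let $\mathcal H_\gamma$ be the set of nondecreasing functions $h:[0,\infty)\to[0,g]$ such that $h(t)\le\gamma t$ and $h(t)/t$ is nonincreasing. For $h\in\mathcal H_\gamma$, let $y_h$ minimize the functional obtained from $J$ by replacing $g|\nabla v|$ with $\int_0^{|\nabla v|}h$. Set
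$$\mathcal E_p(\gamma):=\inf_{h\in\mathcal H_\gamma}\|\nabla(y_h-\bar y)\|_{L^p(\Omega)} .$$

The regularized viscosity $\mu+h(t)/t$ is thus nonincreasing in the shear rate $t$, and at most $\mu+\gamma$. The laws of [4], [17] and [6] are, respectively,
$$\frac{gt}{\sqrt{t^2+g^2/\gamma^2}},\qquad g\big(1-e^{-\gamma t/g}\big),\qquad \min(g,\gamma t).$$
For the last one we denote the solution by $y_\gamma$.

**Theorem 2.3.** *Let Assumption 2.1 hold and let $2\le p\le\infty$.*

*(i) If $\Omega$ is not a disc, there is $c=c(\Omega,\mu,g,f,p)>0$ such that, for all large $\gamma$,*
$$\mathcal E_p(\gamma)\ge c\begin{cases}\gamma^{-1}\sqrt{\log\gamma}&\text{if }p=2,\\ \gamma^{-\frac23(1+\frac1p)}&\text{if }2<p\le\infty.\end{cases}\tag{2.1}$$

*(ii) If $\Omega$ is a disc, then $c\gamma^{-1}\le\mathcal E_p(\gamma)\le\|\nabla(y_\gamma-\bar y)\|_{L^p}\le C\gamma^{-1}$ for all large $\gamma$.*

**Theorem 2.4.** *For all $\mu,g,f>0$ there are non-circular convex domains with analytic boundary which satisfy Assumption 2.1 and for which*
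$$\|\nabla(y_\gamma-\bar y)\|_{L^2(\Omega)}\le C\gamma^{-1}\sqrt{\log\gamma}\quad\text{for all large }\gamma .$$

**Remark 2.5.** The condition $\bar y\not\equiv0$ cannot be dropped. If $\Omega$ is smooth and $f$ is small, then $\bar y=0$ and $-(\mu+\gamma)\Delta y_\gamma=f$, so the error is of first order.

### 2.2. Normalization and basic estimates

Measure lengths in units of $2g/f$, velocities in units of $2g^2/(\mu f)$, and $\gamma$ in units of $\mu$. In all proofs we may then take
$$\mu=g=1,\qquad f=2 .$$
We call $q$ a *multiplier* if
$$|q|\le1,\qquad \operatorname{div}(\nabla\bar y+q)=-2,\qquad q\cdot\nabla\bar y=|\nabla\bar y|\quad\text{in }\Omega. \tag{2.2}$$
The existence of a multiplier characterizes $\bar y$ ([6], Sect. 2.1). Testing with $\bar y$ shows that any other field with the first two properties also has the third. By [10], Theorem 8.29, $\bar y$ is continuous on $\overline\Omega$.

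Testing with truncations gives the minimum principle: $\bar y\ge0$, and $\bar y\ge\min_{\partial E}\bar y$ on every open $E\Subset\Omega$. The same holds for $y_h$. We put
$$M:=\max\bar y>0,\qquad K:=\{\bar y=M\}\Subset\Omega,$$
and call $K$ the plug. We write $\Pi$ for the projection onto the closed unit disc.

For a law $h$ we use the notation
$$v=y_h,\quad t=|\nabla v|,\quad q=h(t)\frac{\nabla v}{t},\quad \sigma=\nabla v+q,\quad s=|\sigma|=T(t):=t+h(t).$$
Then $\operatorname{div}\sigma=-2$ and $s\le1+t$.

Call $h$ *smooth* if $\eta(t):=h(t)/t$ is $C^\infty$ and constant near $0$. In that case the Jacobian $\mathbb H$ of the map $\nabla v\mapsto\sigma$ is symmetric, with eigenvalues
$$1\le T'(t)\le T(t)/t\le1+\gamma. \tag{2.3}$$
Hence $v\in C^\infty(\Omega)$. Test $\operatorname{div}(\mathbb H\nabla\partial_iv)=0$ with $\zeta^2\partial_iv$, where $\zeta$ is Lipschitz with compact support in $\Omega$. This gives $\int\zeta^2|D^2v|^2\le4\int st|\nabla\zeta|^2$, and therefore
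$$\int|\nabla(\zeta t)|^2\le10\int(t+t^2)|\nabla\zeta|^2. \tag{2.4}$$
Since $\|t\|_{L^2(\Omega)}\le C$, Sobolev's inequality yields
$$\|t\|_{L^r(K)}\le C_r\qquad(r<\infty), \tag{2.5}$$
with $C_r$ independent of $h$ and $\gamma$.

**Lemma 2.6.** *For each $h\in\mathcal H_\gamma$ there are smooth $h_j\in\mathcal H_\gamma$ such that $\nabla y_{h_j}\to\nabla y_h$ in $L^2(\Omega)$ and in $L^r(K)$ for all $r<\infty$. In particular, (2.5) holds for every law.*

*Proof.* Take a smooth probability density $\theta_j$ supported in $(0,1/j)$, and set
$$h_j(t)=t\int\eta\big(\max(te^\lambda,1/j)\big)\theta_j(\lambda)\,d\lambda .$$
Then $h_j\in\mathcal H_\gamma$ is smooth and $0\le h-h_j\le(\gamma+1)/j$. Monotonicity gives $\|\nabla(y_{h_j}-y_h)\|_{L^2}\le|\Omega|^{1/2}\|h_j-h\|_\infty$. Interpolation with (2.5) gives the rest. $\square$

## 3. THE PLUG

### 3.1. Almost extremal curves

We need curves inside the plug on which the stress is forced to be almost normal. They come from the following theorem of Sz.-Nagy [19] and Hartman [13].

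Let $E\subset\mathbb R^2$ be a smooth Jordan domain and let $\varrho=\operatorname{dist}(\cdot,\mathbb R^2\setminus E)$. For almost every $d\in(0,\max\varrho)$, the set $\{\varrho=d\}=\partial\{\varrho>d\}$ consists of finitely many disjoint, piecewise smooth Jordan curves of total length at most $|\partial E|$.

Since $\{\varrho\le d\}$ is connected and unbounded, each component of $\{\varrho>d\}$ is then a Jordan domain. By the coarea formula,
$$|\{0<\varrho\le d\}|\le d\,|\partial E|\quad\text{for all }d>0. \tag{3.1}$$

**Lemma 3.1.** *Let $L=2|\Omega|$. The interior of $K$ has a component $K_0$ with the following property. For each $\delta\in(0,1/4)$ there are a smooth Jordan domain $E$ with $|\partial E|\le L$, and components $U_d$ of $\{\varrho>d\}$ for $\delta\le d\le1/4$, such that:*

*(i) $\{\varrho\ge\delta\}\subset\operatorname{int}K$ and $U_d\Subset K_0$;*

*(ii) for almost every $d$, $U_d$ is a piecewise smooth Jordan domain and $|\partial U_d|\le2|U_d|+2Ld$;*

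*(iii) each compact $S\subset K_0$ lies in $U_d$ whenever $d$ is below a threshold depending only on $S$.*

*Proof.* Let $M/2<a<M$. Testing (2.2) with $(\bar y-a)_+$ gives
$$\int|\nabla(\bar y-a)_+|-2\int(\bar y-a)_+=-\int|\nabla(\bar y-a)_+|^2<0 .$$
The left side stays negative when $\bar y$, extended by zero, is replaced by its mollification $\bar y_\rho$ at a small radius $\rho$. By the coarea formula and Sard's theorem, there is a regular value $b\in(a,M)$ such that the perimeter of $\{\bar y_\rho>b\}$ is less than twice its area. Some component has the same property. Filling its holes gives a smooth Jordan domain $E$ with
$$|\partial E|<2|E|,\qquad \bar y_\rho=b\ \text{ on }\partial E .$$
For small $\rho$ we have $\bar y\ge2a-M>0$ on $\partial E$. As $\Omega$ is simply connected, $E\Subset\Omega$. By the minimum principle, $\bar y\ge2a-M$ in $E$.

Apply this with $a_j\uparrow M$ and $\rho_j\downarrow0$ to obtain domains $E_j$, with distance functions $\varrho_j$. By (3.1), their inradii exceed $1/2$. Along a subsequence they therefore contain a common disc $B_{1/3}(x_*)$.

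For fixed $\delta$ and large $j$ we have $\{\varrho_j\ge\delta\}\subset\operatorname{int}K$. Indeed, any accumulation point $x$ of points $x_j\in\{\varrho_j\ge\delta\}$ satisfies $B_\delta(x)\subset K$. In particular $x_*\in\operatorname{int}K$, and we let $K_0$ be its component. Given $\delta$, choose such a $j$ with $\rho_j\le\delta$. Put $E=E_j$, and let $U_d$ be the component containing $x_*$. This proves (i).

In $\operatorname{int}K$ a multiplier satisfies $\operatorname{div}q=-2$ and $|q|\le1$. Mollifying $q$, we find $|\partial U'|\ge2|U'|$ for every component $U'$ of $\{\varrho>d\}$. On the other hand,
$$\sum_{U'}\big(|\partial U'|-2|U'|\big)\le2|E|-2|\{\varrho>d\}|\le2Ld .$$
This proves (ii).

For (iii), enlarge $S$ so that it is connected and contains $x_*$. Since $\bar y_{\rho_j}<M$ on $\partial E$, each point of $\partial E$ lies within $\rho_j\le d$ of $\mathbb R^2\setminus K$. If $2d<\operatorname{dist}(S,\mathbb R^2\setminus K)$, then $\operatorname{dist}(S,\partial E)>d$, and hence $S\subset U_d$. $\square$

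### 3.2. Unique continuation from a circular plug

Let $\Phi$ be an $H^1_{\rm loc}$ map from a planar domain to $\mathbb R^2$, with $|D\Phi|^2\le k\det D\Phi$ for a locally bounded function $k$. Then $\Phi$ is continuous, and either it is constant or its zeros are isolated. This follows from Stoïlow factorization ([1], Sect. 5.5) on relatively compact subdomains.

In our case $k$ is not integrable near the plug. We use a logarithmic estimate of the kind familiar for mappings of finite distortion [20], and compensate for the non-integrability by stretching the target.

**Proposition 3.2.** *Suppose that $\overline B_1(x_0)\subset K$ and that some multiplier equals $-(x-x_0)$ a.e. in $B_1(x_0)$. Then $\Omega$ is a disc.*

*Proof.* Take $x_0=0$ and $r=|x|$. Let $q$ be the multiplier, and put
$$\sigma=\nabla\bar y+q,\qquad y_0=M-\tfrac12(r-1)_+^2,\qquad z=\bar y-y_0,\qquad w=\sigma+x .$$
Since $\operatorname{div}w=0$, we can write $w=(\partial_2\phi,-\partial_1\phi)$ in $\Omega$, with $z=\phi=0$ in $B_1$. Set
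$$\Phi=(z,\phi),\qquad \mathcal J=\det D\Phi=\nabla z\cdot w .$$

For $r>1$ let $q_0=-x/r$. Then $\nabla y_0=(r-1)q_0$ and $w=\nabla z+(q-q_0)$. Since $\nabla\bar y\cdot(q-q_0)\ge0$,
$$\nabla z\cdot(q-q_0)\ge(r-1)(1-q\cdot q_0)\ge\tfrac12(r-1)|q-q_0|^2 .$$
Thus $\mathcal J\ge|\nabla z|^2+\frac12(r-1)|q-q_0|^2$. By the Cauchy–Schwarz inequality,
$$|\nabla z|^2\le\mathcal J,\qquad|\nabla\phi|^2\le\frac{r+1}{r-1}\,\mathcal J. \tag{3.2}$$

Suppose that $\Phi$ is not constant in the domain $\Omega\setminus\overline B_1$. Its zeros there are isolated. Hence there are $1<R<R'$, with $\overline B_{R'}\subset\Omega$, such that $\Phi\ne0$ for $R\le r\le R'$. For $\epsilon>0$ put $\Phi_\epsilon=(z,\epsilon\phi)$. The winding number $n$ of $\Phi_\epsilon$ on the circles of this annulus does not depend on $\epsilon$.

Fix $\epsilon$ and let $\delta\to0$. The terms $O(1)$ below may depend on $\epsilon$. The smooth field
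$$Y(\xi)=\frac{\log(1+|\xi|^2/\delta^2)}{2|\xi|^2}\,\xi$$
has divergence $(\delta^2+|\xi|^2)^{-1}$. Let $\zeta\ge0$ be a radial cutoff, equal to one on $B_R$ and supported in $B_{R'}$. Piola's identity extends to $H^1$ maps by approximation, and gives
$$\int\frac{\zeta\,\epsilon\mathcal J}{\delta^2+|\Phi_\epsilon|^2}=-\int\nabla\zeta\cdot\operatorname{adj}(D\Phi_\epsilon)Y(\Phi_\epsilon)=2\pi n\log\frac1\delta+O(1). \tag{3.3}$$
For the last equality, note that $Y(\Phi_\epsilon)=(\log\frac1\delta+O(1))\Phi_\epsilon/|\Phi_\epsilon|^2$ on the annulus. Moreover, the radial component of $\operatorname{adj}(D\Phi_\epsilon)\Phi_\epsilon/|\Phi_\epsilon|^2$ is the tangential derivative of $\arg\Phi_\epsilon$.

Let $\Lambda=\frac12\log(\delta^2+|\Phi_\epsilon|^2)$, and let $\bar\Lambda(r)$ be its mean on $\partial B_r$. By (3.2),
$$|\nabla\Lambda|^2\le k(r)\frac{\epsilon\mathcal J}{\delta^2+|\Phi_\epsilon|^2},\qquad k(r)=\frac1\epsilon+\epsilon\frac{r+1}{r-1}.$$
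The Cauchy–Schwarz inequality and (3.3) give
$$\big(\bar\Lambda(R)-\bar\Lambda(1+\delta^2)\big)^2\le\Big(n\log\frac1\delta+O(1)\Big)\int_{1+\delta^2}^R\frac{k(r)}r\,dr .$$
The last integral equals $4\epsilon\log\frac1\delta+O(1)$.

Since $\Phi_\epsilon\in H^1(B_R)$ vanishes in $B_1$, the mean of $|\Phi_\epsilon|^2$ on $\partial B_{1+\delta^2}$ is $O(\delta^2)$. Jensen's inequality gives $\bar\Lambda(1+\delta^2)\le\log\delta+O(1)$, whereas $\bar\Lambda(R)=O(1)$. Dividing by $\log^2\delta$, we obtain $1\le4n\epsilon$. This cannot hold for every $\epsilon>0$.

So $\Phi$ is constant outside $\overline B_1$, and $\bar y=y_0$ by continuity. Therefore $\partial\Omega$ lies on the circle $r=1+\sqrt{2M}$, and $\Omega$ is the enclosed disc. $\square$

## 4. LOWER BOUNDS

### 4.1. An integral inequality

Let $h$ be smooth. With the notation of Section 2.2, define
$$N(t)=\int_0^t\lambda T'(\lambda)\,d\lambda,\qquad Q=N(t)+v,\qquad w=\sigma+x,\qquad\Theta=-\det Dw .$$
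Here $Q$ is the P-function of Weinberger's method. The quantity $\Theta$ vanishes for the radial stress $\sigma=-(x-x_0)$.

**Lemma 4.1.** *In $\Omega$ we have $\Theta\ge0$ and*
$$\big|\nabla(s^2/2)+\sigma\big|^2\le s^2\Theta, \tag{4.1}$$
$$\operatorname{div}(Dw\,\sigma)=2\Theta,\qquad\nabla v\cdot Dw\,\sigma=\sigma\cdot\nabla Q, \tag{4.2}$$
$$\operatorname{div}\big[Qx+vw+(x\cdot\nabla v)\sigma-(\sigma\cdot\nabla v)x\big]=2Q. \tag{4.3}$$

*Proof.* The matrix $Dw=\mathbb HD^2v+I$ has trace zero. Where $t>0$, use an orthonormal frame whose first vector is $\nabla v/t$. By (2.3),
$$Dw=\begin{pmatrix}\alpha&\beta\\ \lambda\beta&-\alpha\end{pmatrix},\qquad\lambda=\frac{T(t)}{tT'(t)}\ge1 .$$
Thus $\Theta=\alpha^2+\lambda\beta^2$, while $\nabla(s^2/2)+\sigma=Dw^\top\sigma=s(\alpha,\beta)$. Where $t=0$, the matrix $Dw$ is symmetric and $\sigma=0$. This proves $\Theta\ge0$ and (4.1).

Since $\operatorname{div}w=0$, we have $\operatorname{div}(Dw\,\sigma)=\operatorname{tr}(Dw\,D\sigma)=\operatorname{tr}(Dw^2)=2\Theta$. Also $\nabla Q=Dw^\top\nabla v$. This proves (4.2).

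The field in (4.3) equals $(x\cdot\nabla v)\sigma-Fx+v(\sigma+2x)$, where $F=st-N$ and $\nabla F=D^2v\,\sigma$. Its divergence is $2st-2F+2v=2Q$. $\square$

**Lemma 4.2.** *Let $U\Subset\Omega$ be a piecewise smooth Jordan domain with unit tangent $\tau$. Put $b=\max_{\partial U}v$ and $\omega=\int_{\partial U}|\partial_\tau v|$. For all $N_*\in\mathbb R$ and $\ell>0$,*
$$\begin{aligned}\int_U(v-b-\ell)_+\Theta\le{}&\ell|\Omega|+\int_U(N-N_*)_+\Big(1+\frac{st}{\ell}\Big)\\&+C\int_{\partial U}\big(|N-N_*|+t^2\big)+C\omega\Big(1+\int_{\partial U}(1+t)\Big),\end{aligned}\tag{4.4}$$
*where $C$ depends only on $\Omega$.*

*Proof.* Let $\chi(\lambda)=\min(1,(\lambda-b)_+/\ell)$ and $Q_*=N_*+b-Q$. Multiply the first identity in (4.2) by $\int_b^v\chi$. This function vanishes on $\partial U$ and is at least $(v-b-\ell)_+$. Two integrations by parts give
$$2\int_U(v-b-\ell)_+\Theta\le\int_U\chi(v)\,\sigma\cdot\nabla Q_*=2\int_UQ_*-\int_UQ_*\big[2(1-\chi(v))+\chi'(v)st\big].$$
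The bracket lies between $0$ and $2+st/\ell$. Its integral is $2|U|$, because $\operatorname{div}\sigma=-2$. Where it is nonzero, $v\le b+\ell$, and hence $-Q_*\le(N-N_*)_++\ell$. This accounts for the first line of (4.4).

Let $\nu$ be the outer normal. By (4.3) and $\int_{\partial U}w\cdot\nu=0$,
$$2\int_UQ_*=\int_{\partial U}\Big(Q_*\,x\cdot\nu-(v-b)w\cdot\nu-\partial_\tau v\big[(x\cdot\tau)(\sigma\cdot\nu)-(\sigma\cdot\tau)(x\cdot\nu)\big]\Big).$$
On $\partial U$ we have $|v-b|\le\omega$, $|Q_*|\le|N-N_*|+\omega$ and $s|\partial_\tau v|\le|\partial_\tau v|+t^2$. This gives the second line. $\square$

### 4.2. Rigidity

**Proposition 4.3.** *Let $\gamma_k\to\infty$, and let $h_k\in\mathcal H_{\gamma_k}$ be smooth laws with $y_{h_k}\to\bar y$ in $H^1_0(\Omega)$. Let $\gamma_k^{-2/3}\le d_k\to0$. Let $U_k$ be a domain from Lemma 3.1(ii) with $d=d_k$, for some $\delta_k\le d_k$. If*
$$d_k\int_{\partial U_k}t_k^2+\int_{U_k}\big(d_kt_k^2+t_k^3+t_k^4\big)=o(\gamma_k^{-2}), \tag{4.5}$$
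*then $\Omega$ is a disc.*

*Proof.* We omit the index $k$ in the first two steps.

**Step 1: boundary estimates.** The lengths $|\partial U|$ are bounded above and away from zero. Put $I=\int_{\partial U}t^2$. Since $d^3\ge\gamma^{-2}$, condition (4.5) gives $I=o(d^2)$ and $I=o(\gamma^{-4/3})$. By Lemma 3.1(ii),
$$\int_{\partial U}(1+q\cdot\nu)=|\partial U|-2|U|-\int_{\partial U}\partial_\nu v\le Cd. \tag{4.6}$$
The vector $q$ points along $\nabla v$ and has length $h(t)\le1$. Hence
$$1-h(t)\le1+q\cdot\nu,\qquad|\partial_\tau v|^2\le2t^2(1+q\cdot\nu).$$
In particular,
$$\omega\le C(Id)^{1/2}=o(\gamma^{-1}). \tag{4.7}$$

By (4.6) and Chebyshev's inequality, $t$ takes a value $t_*$ on $\partial U$ with $t_*^2\le CI$ and $1-h(t_*)\le Cd$. Choose $N_*=N(t_*)$. Since $N'(t)=t(1+h'(t))$,
$$(N-N_*)_+\le t^2+Cdt,\qquad(N_*-N)_+\le t_*^2+t_*(1-h(t)).$$
It follows that
$$\int_{\partial U}|N-N_*|\le C(I+dI^{1/2})=o(\gamma^{-1}).$$
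Moreover, (4.5) gives $\int_Ut^2=o(\gamma^{-2}/d)$. Therefore
$$\int_U(N-N_*)_+=o(\gamma^{-1}),\qquad\int_U(N-N_*)_+st\le C\int_U(dt^2+t^3+t^4)=o(\gamma^{-2}).$$
Taking $\ell=\theta/\gamma$ in (4.4), we obtain, for each $\theta>0$,
$$\limsup\ \gamma\int_U(v-b-\theta/\gamma)_+\Theta\le\theta|\Omega|. \tag{4.8}$$

**Step 2: $\Theta\to0$ in $L^1_{\rm loc}(K_0)$.** Let $S\subset K_0$ be compact. By Lemma 3.1(iii), there is $r>0$ such that $\overline B_r(z)\subset U$ for all $z\in S$ and all large $k$. The minimum principle gives $v\ge b-\omega$ in $U$.

The function $x\mapsto\int_{|x-z|}^rT^{-1}(\lambda)\,d\lambda$ has stress $-(x-z)$, so it solves the same equation as $v$. Since $T^{-1}(\lambda)\ge\lambda/(1+\gamma)$, comparison in $B_r(z)$ gives
$$v(z)\ge b-\omega+\frac{r^2}{2(1+\gamma)} .$$
For $\theta<r^2/8$, (4.7) and (4.8) now imply $\limsup\int_S\Theta\le4\theta|\Omega|/r^2$. Let $\theta\to0$.

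**Step 3: the limit stress.** Along a subsequence, $q_k$ converges weakly-* to a multiplier $q$. Put $\sigma=\nabla\bar y+q$ and $\Psi_k=s_k^2/2$. The fields $\sigma_k$ are bounded in $L^4(K)$ by (2.5). By (4.1) and Step 2,
$$\nabla\Psi_k+\sigma_k\to0\quad\text{in }L^{4/3}_{\rm loc}(K_0).$$
By Rellich's theorem we may assume $\Psi_k\to\Psi$ in $L^2_{\rm loc}(K_0)$, and then $\nabla\Psi=-\sigma$. For $\zeta\in C_c^\infty(K_0)$,
$$2\int\zeta\Psi_k=\int\zeta|\sigma_k|^2=\int\Psi_k(\sigma_k\cdot\nabla\zeta-2\zeta)+o(1)\longrightarrow\int\Psi\operatorname{div}(\zeta\sigma)=\int\zeta|\sigma|^2 .$$
Thus $\Delta\Psi=2$ and $|\nabla\Psi|^2=2\Psi$ in $K_0$. Taking the Laplacian of the second identity gives $|D^2\Psi|^2=2$, so $D^2\Psi$ is the identity matrix.

Consequently $q=\sigma=-(x-x_0)$ in $K_0$ for some $x_0$. Since $|q|\le1$, we have $K_0\subset B_1(x_0)$. The isoperimetric inequality gives
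$$2\sqrt{\pi|U_k|}\le|\partial U_k|\le2|U_k|+2Ld_k .$$
As $|U_k|\to|K_0|>0$, it follows that $|K_0|\ge\pi$. So $K_0$ has full measure in $B_1(x_0)$, and the closed set $K$ contains $\overline B_1(x_0)$. Proposition 3.2 applies. $\square$

### 4.3. Proof of Theorem 2.3

Suppose that (i) fails. Then there are $\gamma=\gamma_k\to\infty$ and laws whose errors, divided by the rate in (2.1), tend to zero. In particular, the solutions converge to $\bar y$ in $H^1_0(\Omega)$. We verify (4.5), using that $\nabla\bar y=0$ a.e. in $K$.

**The case $p=2$.** By Lemma 2.6 we may take the laws smooth. We have
$$\int_Kt^2=o(\gamma^{-2}\log\gamma).$$
Apply Lemma 3.1 with $\delta=\gamma^{-1/4}$. By the coarea formula, the integral of $d\mapsto\int_{\partial U_d}t^2$ over $(2\delta,\sqrt\delta)$ is at most $\int_Kt^2$. The integral of $1/d$ over this interval is at least $c\log\gamma$. Hence some $d$ in the interval satisfies Lemma 3.1(ii) and
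$$d\int_{\partial U_d}t^2=o(\gamma^{-2}).$$
Also $d\int_Kt^2=o(\gamma^{-2})$, because $d\le\gamma^{-1/8}$.

The function $\zeta=\min(1,(\varrho/\delta-1)_+)$ is supported in $K$ and equals one on $U_d$. By (2.4),
$$\|\nabla(\zeta t)\|_{L^2}^2\le10\,\delta^{-2}\int_K(t+t^2)\le C\gamma^{-1/2}\sqrt{\log\gamma}.$$
For $j=3,4$, the Gagliardo–Nirenberg inequality gives
$$\int_{U_d}t^j\le C\|\zeta t\|_{L^2}^2\|\nabla(\zeta t)\|_{L^2}^{j-2}=o(\gamma^{-2}).$$

**The case $2<p\le\infty$.** Apply Lemma 3.1 with $\delta=\gamma^{-2/3}$. Now $\|t\|_{L^p(K)}=o(\delta^{1+1/p})$. We claim that
$$\int_{\{\delta<\varrho<2\delta\}}t^2+\int_K(\delta t^2+t^3+t^4)=o(\delta^3). \tag{4.9}$$
Hölder's inequality and (3.1) handle the quadratic terms, and also $t^j$ for $j\in\{3,4\}$ with $j\le p$.

If $p<j\le4$, split the integral at the level $\lambda=\delta^{-(p-2)/4}$. By (2.5), for $r>j$,
$$\int_Kt^j\le\lambda^{j-p}\int_Kt^p+\lambda^{j-r}C_r^r .$$
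The first term is $o(\delta^{3+(p-2)/2})$. The second is $o(\delta^3)$ if $r$ is large. This proves (4.9).

By Lemma 2.6, we can pass to smooth laws while keeping (4.9) and the convergence in $H^1_0$. The coarea formula then provides $d\in(\delta,2\delta)$ satisfying Lemma 3.1(ii), with $\int_{\partial U_d}t^2=o(\delta^2)$. Since $\delta^3=\gamma^{-2}$, (4.5) follows.

In both cases Proposition 4.3 shows that $\Omega$ is a disc. This proves (i).

For (ii), let $\Omega=B_R(0)$, where $R>1$ because $\bar y\not\equiv0$. Every law has stress $\sigma=-x$. Hence the gradients point along $-x$, with
$$|\nabla y_h|=T^{-1}(|x|),\qquad|\nabla\bar y|=(|x|-1)_+ .$$
On $B_1$ the error is at least $|x|/(1+\gamma)$. For the Huber law, $T^{-1}(r)=\max(r/(1+\gamma),r-1)$, so the error is everywhere at most $1/(1+\gamma)$. $\square$

## 5. PATH VALUE FUNCTIONAL

Let $J_\gamma$ be the functional of the Huber law. Put $V(\gamma)=J_\gamma(y_\gamma)$ and $\mathcal A_\gamma=\{\gamma|\nabla y_\gamma|\ge g\}$. The path-following method of [6] approximates $V$ by the model functions
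$$m(\gamma)=C_1-\frac{C_2}{\mu+\gamma}-\frac G\gamma. \tag{5.1}$$
They are motivated by Eq. (3.57) of that paper, which reads
$$(\mu+\gamma)\ddot V+2\dot V+\mu g^2\gamma^{-3}|\mathcal A_\gamma|=0. \tag{5.2}$$
This equation is obtained there, under a hypothesis on the active sets, with the test function $y_\gamma\chi_{\Omega\setminus\mathcal A_\gamma}$. That function need not belong to $H_0^1(\Omega)$. We now determine when the equation holds.

**Theorem 5.1.** *Let Assumption 2.1 hold.*

*(i) If $\Omega$ is not a disc, then for each fixed function (5.1) there is $c>0$ such that $|V(\gamma)-m(\gamma)|\ge c\gamma^{-2}\log\gamma$ for all large $\gamma$.*

*(ii) $V$ is twice differentiable and satisfies (5.2) on some half-line if and only if $\Omega$ is a disc.*

*Proof.* The Huber integrand is $\psi_\gamma(\xi)=\max_{|q|\le1}(q\cdot\xi-|q|^2/2\gamma)$. For $|q|\le1$, the quantity
$$B(\xi,q):=\psi_\gamma(\xi)-q\cdot\xi+\frac{|q|^2}{2\gamma}$$
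is therefore nonnegative, and it vanishes if $q=\Pi(\gamma\xi)$. Put $\bar V=J(\bar y)=-\frac12\|\nabla\bar y\|^2$, with norms in $L^2(\Omega)$. For every multiplier $q$ and every $v\in H_0^1(\Omega)$, (2.2) gives
$$J_\gamma(v)-\bar V+\frac{\|q\|^2}{2\gamma}=\frac12\|\nabla(v-\bar y)\|^2+\int_\Omega B(\nabla v,q). \tag{5.3}$$
Let $q^\dagger$ be the multiplier of least norm, and set
$$\mathcal R(\gamma)=V(\gamma)-\bar V+\frac{\|q^\dagger\|^2}{2\gamma}.$$
If $\Omega$ is not a disc, (5.3) and Theorem 2.3 give $\mathcal R(\gamma)\ge c\gamma^{-2}\log\gamma$.

We also have $\mathcal R(\gamma)=o(\gamma^{-1})$. To see this, put $q_\gamma=\Pi(\gamma\nabla y_\gamma)$. Testing the regularized equation with $y_\gamma$ and with $\bar y$ gives
$$V(\gamma)=-\frac12\|\nabla y_\gamma\|^2-\frac{\|q_\gamma\|^2}{2\gamma},\qquad\int\nabla y_\gamma\cdot\nabla\bar y\ge\|\nabla\bar y\|^2. \tag{5.4}$$
Hence $0\le2\gamma\mathcal R\le\|q^\dagger\|^2-\|q_\gamma\|^2$. Since $y_\gamma\to\bar y$ ([6], Thm. 2.5), every weak accumulation point of $q_\gamma$ is a multiplier. Thus $\liminf\|q_\gamma\|\ge\|q^\dagger\|$, which proves the claim.

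Now consider any function $c_0+c_1/\gamma+O(\gamma^{-2})$. If $(c_0,c_1)\ne(\bar V,-\frac12\|q^\dagger\|^2)$, it differs from $V$ by at least $c/\gamma$ for large $\gamma$. Otherwise the difference is $\mathcal R+O(\gamma^{-2})$. This proves (i) for all such functions.

Equation (5.2) is equivalent to
$$\frac d{d\gamma}\big[(1+\gamma)^2\dot V\big]=-(1+\gamma)\gamma^{-3}|\mathcal A_\gamma|. \tag{5.5}$$
If it holds on a half-line, two integrations give $V=c_0+c_1/\gamma+O(\gamma^{-2})$. By the preceding paragraph, $\Omega$ is a disc.

Conversely, for a disc centered at the origin, (5.4) and the formulas of Section 4.3 give
$$(1+\gamma)^2\dot V=\frac12\int_\Omega\min\big(|x|,1+\gamma^{-1}\big)^2dx .$$
Since $\mathcal A_\gamma=\{x\in\Omega:|x|\ge1+\gamma^{-1}\}$, differentiation yields (5.5). $\square$

## 6. PIPES IN WHICH THE BOUND IS ATTAINED

We first prescribe the plug and then construct the pipe around it. Fix $a>0$ with $a\ne1/2$, and put
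$$A=\operatorname{diag}\Big(a,\frac1{4a}\Big),\qquad Z=A\overline B_1,\qquad P=\{x:\operatorname{dist}(x,Z)<1/2\}.$$
The curve $\partial P$ is analytic and is not a circle. Its curvature satisfies $0<\kappa<2$. Outside $Z$ we use normal coordinates $x=X(\vartheta)+r\nu(\vartheta)$, $r>-1/2$, where $\vartheta$ is arc length on $\partial P$ and $\nu$ is the outer normal.

### 6.1. Construction of the flow

The equation that we solve in $P$ is that of scalar Hencky plasticity (see [2]), with a body force. We continue an elliptic core along characteristics, in the spirit of Sokolovsky's inverse method for elastic–plastic torsion (see [14]).

**Lemma 6.1.** *There is a bounded convex function $W$ on $P$ with $\operatorname{div}\Pi(\nabla W)=2$. The field $\Pi(\nabla W)$ extends continuously to $\overline P$ and equals $\nu$ on $\partial P$. In $P\setminus Z$, every subgradient $\xi$ of $W$ satisfies*
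$$|\xi|^2\le\frac1{2|r|},\qquad|\xi\cdot\nu^\perp|\le1. \tag{6.1}$$

*Proof.* Define the infimal convolution
$$W(x)=\min\Big\{\tfrac12z\cdot A^{-1}z+|x-z|^2:\ z\in Z,\ |x-z|\le\tfrac12\Big\}.$$
The minimizer $z(x)$ is unique, and is therefore continuous in $P$. On $\partial P$ the only admissible point is $x-\nu/2$, so continuity extends to $\overline P$. A vector $\xi$ belongs to $\partial W(x)$ exactly when, for some $z\in Z$,
$$\Pi\xi=2(x-z),\qquad\xi-A^{-1}z\ \text{ lies in the normal cone of }Z\text{ at }z. \tag{6.2}$$
In that case $z=z(x)$. It remains to prove (6.1) and $\operatorname{div}z=1$.

If $|\xi|\le1$, then (6.2) means that $z=A\xi$ and $x=(A+\frac12I)\xi$. Here (6.1) is immediate. In the ellipse $(A+\frac12I)B_1$ we have
$$\operatorname{div}z=\operatorname{tr}\big[A(A+\tfrac12I)^{-1}\big]=1,$$
because $\det A=1/4$.

If $|\xi|>1$, then $|x-z|=1/2$ and $z\in\partial Z$. Moreover $\xi=e+\lambda\nu_Z$, where $e=A^{-1}z$ is a unit vector, $\lambda\ge0$, and $\nu_Z$ is the outer normal to $Z$ at $z$. Note that $e\cdot\nu_Z>0$. Let $\alpha<\pi/2$ be the angle between $\xi$ and $\nu_Z$. Then $|\xi|\sin\alpha\le1$, and convexity of $Z$ gives
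$$\tfrac12\cos\alpha=(x-z)\cdot\nu_Z\le\operatorname{dist}(x,Z)=\tfrac12-|r|\le(x-z)\cdot\nu .$$
The first inequality gives $2|r|\le1-\cos\alpha\le\sin^2\alpha$. The whole chain shows that the angle between $\xi$ and $\nu$ is at most $\alpha$. These two facts prove (6.1).

In particular $\alpha>0$, so $(x-z)\cdot z'\ne0$ for a regular parametrization $z(\theta)$ of $\partial Z$. Outside the closed ellipse $(A+\frac12I)\overline B_1$, the implicit function theorem applies to $|x-z(\theta)|=1/2$. It gives
$$\nabla\theta=\frac{x-z}{(x-z)\cdot z'},\qquad\operatorname{div}z=z'\cdot\nabla\theta=1 .$$
Since $z$ is continuous across the boundary of the ellipse, $\operatorname{div}z=1$ in $P$ in the sense of distributions. $\square$

**Lemma 6.2.** *There is a function $u=r^2H(\vartheta,r)$, with $H$ analytic near $r=0$ and $H(\vartheta,0)=1-\kappa/2>0$, such that*
$$\operatorname{div}\Big(\nabla u+\frac{\nabla u}{|\nabla u|}\Big)=2\quad\text{for small }r>0 .$$

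*Proof.* The proof is given in the Appendix. $\square$

For small $M>0$, let $\Omega$ be the domain bounded by the curve $r\sqrt H=\sqrt M$. This curve is analytic and tends to $\partial P$ in $C^2$ as $M\to0$. So $\Omega$ is convex and is not a disc. Define
$$(\bar y,\bar q)=\begin{cases}\big(M,\,-\Pi(\nabla W)\big)&\text{in }\overline P,\\ \big(M-u,\,-\nabla u/|\nabla u|\big)&\text{in }\Omega\setminus\overline P.\end{cases}$$
The field $\nabla\bar y+\bar q$ is continuous across $\partial P$, so (2.2) holds. Thus $\bar y$ is the Bingham velocity, and Assumption 2.1 is satisfied. Outside $P$ we have $cr\le|\nabla\bar y|\le Cr$.

### 6.2. Proof of Theorem 2.4

Put $\varepsilon=1/\gamma$. Fix a smooth function $\zeta(r)$ that equals one for $r\le0$ and vanishes near $\partial\Omega$. Define
$$W_\varepsilon=\begin{cases}W&\text{in }Z\cup\{r\le-\varepsilon\},\\ \zeta(r)W(\vartheta,-\varepsilon)&\text{in }\{r>-\varepsilon\},\end{cases}\qquad v=\bar y-\varepsilon W_\varepsilon\in H_0^1(\Omega).$$
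By (6.1), $|\nabla W_\varepsilon|\le C$ for $r>-\varepsilon$, and $\int_\Omega|\nabla W_\varepsilon|^2\le C\log\gamma$.

We estimate $B=B(\nabla v,\bar q)$ on three regions, with $C_0$ a large constant.

**On $Z\cup\{r\le-\varepsilon\}$:** Here $\Pi(\gamma\nabla v)=\bar q$, so $B=0$.

**On $\{-\varepsilon<r<C_0\varepsilon\}$:** Here $|\nabla v|\le C\varepsilon$, so $B\le C\varepsilon$. The area of this region is $O(\varepsilon)$.

**On $\{r\ge C_0\varepsilon\}$:** Here $|\bar q|=1$, $\bar q\cdot\nabla v\ge cr/2\ge\varepsilon$ and $|\bar q^\perp\cdot\nabla v|\le C\varepsilon$. Hence
$$B=|\nabla v|-\bar q\cdot\nabla v\le C\varepsilon^2/r .$$

The right side of (5.3) is therefore at most $C\gamma^{-2}\log\gamma$. Since $J_\gamma(y_\gamma)\le J_\gamma(v)$ and $\|q^\dagger\|\le\|\bar q\|$,
$$\tfrac12\|\nabla(y_\gamma-\bar y)\|_{L^2}^2\le\mathcal R(\gamma)\le C\gamma^{-2}\log\gamma.\qquad\square$$

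The last inequality also shows that the order in Theorem 5.1(i) is attained, with $C_1=\bar V$, $C_2=0$ and $G=\frac12\|q^\dagger\|^2$.

### 6.3. Conclusions

- Under Assumption 2.1, laws in $\mathcal H_\gamma$ can converge at first order in $H^1$ if and only if the pipe is circular. Rates measured in the disc therefore do not carry over to other simply connected cross sections.
- In the pipes of Section 6.1 the optimal $H^1$ order is exactly $\gamma^{-1}\sqrt{\log\gamma}$, and the regularization of [6] achieves it. We have not proved a matching upper bound for every pipe, or for $p>2$.
- Outside the disc, a fixed model (5.1) can match the value functional through order $\gamma^{-1}$, but not through order $\gamma^{-2}$. This limits the accuracy of the model and does not contradict the convergence of the path.

## A. APPENDIX

*Proof of Lemma 6.2.* Put $D=r\partial_r$, and let $\tau$ be the unit tangent in the direction of increasing $\vartheta$. For $u=r^2H$ with $(D+2)H>0$ and $r>0$, we have
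$$u_r=r(D+2)H,\qquad u_{rr}=(D+1)(D+2)H,$$
$$\frac{\nabla u}{|\nabla u|}=\frac{\nu+r\beta\tau}{\sqrt{1+r^2\beta^2}},\qquad\beta=\frac{H_\vartheta}{(1+\kappa r)(D+2)H}.$$
Insert these expressions in the equation. Apart from $u_{rr}+\kappa-2$, every term contains a factor $r$. The equation is linear in $u_{rr}$, with coefficient $1+O(r)$. Solving for $u_{rr}$ gives
$$(D+1)(D+2)H=2-\kappa+r\,\mathcal G(\vartheta,r,H,DH,H_\vartheta,DH_\vartheta,H_{\vartheta\vartheta}), \tag{A.1}$$
where $\mathcal G$ is analytic near every point with $r=0$ and $(D+2)H>0$. Equation (A.1) determines a unique formal power series in $r$, with constant term $1-\kappa/2$.

To prove convergence, put $r=\xi^2$ and $H=1-\kappa/2+\widetilde H$, where $\widetilde H=\sum_{j\ge2}H_j(\vartheta)\xi^j$. Since $D=\frac12\xi\partial_\xi$, the function $\mathcal G$ becomes an analytic function
$$\widetilde{\mathcal G}(\vartheta,\xi,\widetilde H,\widetilde H_\xi,\widetilde H_\vartheta,\widetilde H_{\xi\vartheta},\widetilde H_{\vartheta\vartheta}).$$
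Denote by $[\,\cdot\,]_j$ the coefficient of $\xi^j$. Then (A.1) reads
$$(j+2)(j+4)H_j=4[\widetilde{\mathcal G}]_{j-2}.$$
The Cauchy problem $\widetilde H_{\xi\xi}=4\widetilde{\mathcal G}$ with zero data has the same recursion, with the smaller factor $j(j-1)$ on the left.

At any point $(\vartheta_0,0)$, replace $\widetilde{\mathcal G}$ in this Cauchy problem by a convergent majorant. The resulting solution is analytic by the Cauchy–Kovalevskaya theorem, and by induction on $j$ it majorizes our formal series. Hence the series converges near $(\vartheta_0,0)$. Uniqueness of the coefficients and compactness of $\partial P$ give an analytic solution in a full neighborhood of $r=0$. $\square$
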